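\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A greedy metric for orthogonal greedy learning that competes with the Lasso on every dictionary and every target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal greedy learning (OGL) is often used as a substitute for the Lasso. We show that the greedy metric decides whether this substitution is safe. With the steepest descent metric, OGL can have error of order $m^{-1/2}$ at every iteration on a problem where the Lasso has risk $O(m^{-1}\log m)$, $m$ being the sample size. We then introduce a metric that replaces the residual by the mean of a Gaussian vector, conditioned on its correlations with the selected atoms being below a threshold. The algorithm adds an arbitrary atom above the threshold, never removes an atom, and stops by itself. For every dictionary and every target, its risk exceeds that of the Lasso, plus a term of order $1/m$, by at most two logarithmic factors. Up to one logarithmic factor, the number of selected atoms is at most the Lasso's risk measured in units of the noise. No incoherence, eigenvalue, sparsity or smoothness condition is needed, and the threshold can be chosen from the data. On some problems the new estimator is polynomially more accurate than the Lasso with any tuning.
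\end{abstract}

\end{frontmatter}

\section{Introduction}

Many supervised learning systems estimate a regression function by a linear combination of atoms from a dictionary. There are two main ways to find the combination. Regularization schemes, above all the Lasso \cite{Tib}, solve one optimization problem over the whole dictionary. Greedy schemes start from the empty model and add one atom per step. Orthogonal greedy learning (OGL) is the greedy scheme whose estimator is the least squares fit on the selected atoms \cite{BCDD}.

A greedy scheme touches the dictionary only to compute correlations, and it returns a small model if it stops early. It is therefore attractive for large dictionaries. Its user would like to know that it is about as accurate as the Lasso would have been on the same problem. This paper gives a guarantee of that kind.

\subsection{Greedy metrics and known guarantees}

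Xu, Lin, Zeng and Xu \cite{XLZX} singled out the rule for choosing the next atom, which they call the \emph{greedy metric}, as a design element of OGL; see also \cite{XLZLX}. The classical metric is steepest gradient descent (SGD), which takes the atom most correlated with the residual. Their $\delta$-thresholding scheme, $\delta$-TOGL, takes any atom whose correlation exceeds a threshold and stops when there is none. In their simulations it is as accurate as the Lasso with far fewer atoms. They suggest that a change of metric might improve generalization, and they leave open whether it brings an essential advantage.

The known guarantees for greedy learning are of two types.

$\bullet$ \emph{Bounds over a class of targets.} If the target has bounded $\ell^1$ norm, OGL attains the rate $m^{-1/2}$ up to logarithms \cite{BCDD,San}. Its approximation error decays faster when the convex hull of the dictionary has small entropy \cite{SX}.

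$\bullet$ \emph{Bounds for well conditioned dictionaries.} If the target is sparse and all small subdictionaries are well conditioned, OGL attains nearly parametric rates \cite{Zhang}.

Neither type compares OGL with the Lasso on a given problem. The Lasso can be very accurate for a particular target in a highly coherent dictionary \cite{DHL}, where neither type of bound is sharp.

\subsection{Motivations of a new metric}

The strongest benchmark for a selection rule would be the best subset of atoms, but there are computational obstructions to matching it on all dictionaries \cite{ZWJ14,FKT,LMW}. The Lasso is the natural tractable benchmark. We therefore ask:
\begin{quote}
\emph{Is there a greedy metric for which OGL is nearly as accurate as the Lasso, for every dictionary and every target?}
\end{quote}
The difficulty is that OGL keeps every atom it selects, and each one adds variance. The total number of steps, mistakes included, must thus be comparable to the effective dimension of the problem. To our knowledge, no such bound has been published for general dictionaries, even for algorithms that compute the Lasso. The homotopy method \cite{LARS} can take exponentially many steps \cite{MY}. The fast rates for gradient methods in \cite{ANW} assume restricted strong convexity. The bounds for cutting plane methods \cite{BV} are proportional to the ambient dimension.

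\subsection{Our contributions}

Let $R_\lambda$ be the in-sample risk of the Lasso with parameter $\lambda$ under Gaussian noise of variance $\sigma^2$, and let $k_\lambda=1+mR_\lambda/\sigma^2$.

$\bullet$ We answer the question affirmatively (Theorem \ref{T1}). As in \cite{XLZX}, any atom above a threshold may be selected, but the correlation is measured against a new vector, the \emph{conditioned residual}. In expectation the algorithm selects $O(Lk_\lambda)$ atoms and has error $O(L^2(R_\lambda+\sigma^2/m))$, where $L$ is a logarithm of the problem parameters.

$\bullet$ With a data-driven threshold, the estimator competes with the best $\lambda$ (Theorem \ref{T2}). This also bounds its generalization error (Corollary \ref{C1}).

$\bullet$ The change of metric is essential. SGD, forward regression and $\delta$-TOGL can lose a factor $\sqrt m/\log m$ against the Lasso, however they are stopped (Theorem \ref{T3}). The Lasso can lose a factor $\sqrt m/\log^2m$ against the new estimator, however it is tuned (Theorem \ref{T4}).

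Our construction borrows from convex optimization. Cutting through a centroid goes back to Gr\"unbaum's inequality \cite{Gru}. It is used with approximate centroids in \cite{BV} and for Bayes point classifiers in \cite{GNT}. Slowly tilting a log-concave law is the principle of simulated annealing \cite{KV}. The two new steps are a dimension-free count of the selected atoms in terms of a Gaussian measure (Proposition \ref{P1}), and a lower bound on this measure in terms of the Lasso's risk (Proposition \ref{P2}).

\subsection{Organization}

Section 2 fixes the model and the benchmark. Section 3 defines the metric and states the main theorem. Section 4 treats the choice of the threshold, and Section 5 gives the two separations. All proofs are in Section 6. Section 7 concludes.

\section{Preliminaries}

\subsection{Statistical model}

Given samples ${\bf z}=(x_i,y_i)_{i=1}^m$, we identify a function with its vector of values at $x_1,\dots,x_m$ and write
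$$
\ip{u}{v}_m=\frac1m\sum_{i=1}^mu_iv_i,\qquad \|u\|_m^2=\ip uu_m .
$$
Except in Corollary \ref{C1}, the inputs are fixed. The outputs are $y=f+\xi$, where the target $f\in\R^m$ is arbitrary. Throughout, $Z$ is a standard Gaussian vector in $\R^m$. We assume that, for a known $\sigma>0$,
\begin{equation}\label{noise}
\E\,\psi(\xi)\le\E\,\psi(\sigma Z)\quad\text{for every convex }\psi:\R^m\to[0,\infty).
\end{equation}
The main case is $\xi=\sigma Z$. Condition (\ref{noise}) also holds for Gaussian noise of smaller variance and for $\xi=0$. It holds with $\sigma=3M$ for independent centered variables in $[-2M,2M]$. Indeed, each is dominated in the convex order by $2M\operatorname{sign}(Z_i)$, which is a conditional expectation of $\sqrt{2\pi}MZ_i$.

The dictionary $\mathcal D_n=\{g_1,\dots,g_n\}$ satisfies only $\|g_j\|_m\le1$. We put $\ell_n=\log(3n)$. The letters $C,c$ denote positive absolute constants.

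\subsection{The Lasso benchmark}

For $\lambda>0$, the Lasso fit is $\hat f_\lambda(y)=\sum_j\hat a_jg_j$, where $\hat a$ minimizes
$$
\frac12\Big\|y-\sum_{j=1}^na_jg_j\Big\|_m^2+\lambda\sum_{j=1}^n|a_j| .
$$
The fit is unique even if $\hat a$ is not. Define
\begin{equation}\label{bench}
R_\lambda=\E\|\hat f_\lambda(f+\sigma Z)-f\|_m^2,\qquad k_\lambda=1+\frac{mR_\lambda}{\sigma^2},
\end{equation}
and
$$
L_\lambda=\log\Big(3nm\Big(1+\frac{\|f\|_m}{\sigma}+\frac\sigma\lambda\Big)\Big).
$$
Thus $R_\lambda$ is the exact risk of the Lasso for this dictionary and this target. Least squares in a correct model of dimension $k$ has risk $k\sigma^2/m$, so $k_\lambda$ plays the role of an effective dimension.

\subsection{Greedy learning}

For $S\subset\mathcal D_n$, let $V_S=\spn S$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P_S=P_{V_S}$. OGL starts from $S=\emptyset$, adds atoms one by one, and returns $P_Sy$. Let $r=y-P_Sy$. The SGD metric chooses the atom maximizing $|\ip rg_m|$. Forward regression maximizes $|\ip rg_m|/\|g-P_Sg\|_m$ over $g\notin V_S$. The scheme $\delta$-TOGL chooses any atom with $|\ip rg_m|\ge\delta\|r\|_m$.

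\section{The conditioned residual metric}

The usual residual is a conditional mean. If $\zeta\sim\mathcal N(y,\sigma^2I_m)$, then
$$
y-P_Sy=\E\big[\zeta\;\big|\;\ip\zeta g_m=0\ \text{for all }g\in S\big].
$$
We make two changes. The correlations with the selected atoms are only required to be below the threshold, and the data are damped by a factor $\alpha\in(0,1]$. The \emph{conditioned residual} is
\begin{equation}\label{theta}
\theta=\E\big[\zeta\;\big|\;|\ip\zeta g_m|\le\delta\ \text{for all }g\in S\big],\qquad \zeta\sim\mathcal N(\alpha y,\sigma^2I_m).
\end{equation}
An atom is \emph{active} if its correlation with this vector exceeds $\delta$ in absolute value. The vector $\theta$ is the sum of $\alpha(y-P_Sy)$ and an element of $V_S$. The second term retains information on the signs with which the selected atoms are used, which orthogonal projection discards.

The threshold stays fixed, and $\alpha$ is raised whenever no atom is active. Put
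\begin{equation}\label{schedule}
\begin{gathered}
\ell_y=\big\lceil\log(e+\sqrt m\|y\|_m/\sigma)\big\rceil,\qquad \varepsilon=\frac1{40\ell_y},\qquad J=80\ell_y^2,\\
\alpha_i=\ell_n^{-1/2}(1+\varepsilon)^{i-J}\qquad(0\le i\le J).
\end{gathered}
\end{equation}
The mean (\ref{theta}) need not be computed exactly. We call $\tilde\theta$ \emph{admissible} if $\tilde\theta-\theta\in V_S$ and
\begin{equation}\label{tol}
|\ip{\tilde\theta-\theta}{a}_m|\le\frac{\varepsilon}{\sqrt{1+|S|}}\,\sd\ip\zeta a_m\qquad\text{for all }a\in\R^m,
\end{equation}
where $\sd$ is the standard deviation under the conditional law in (\ref{theta}). We call the resulting scheme conditioned orthogonal greedy learning ($\delta$-COGL).

\begin{algorithm}[H]\caption{$\delta$-COGL}
\begin{algorithmic}
\STATE Step 1 (Initialization): Set $S=\emptyset$ and $i=0$.
\STATE Step 2 (Greedy metric): Compute an admissible $\tilde\theta$ for $S$ and $\alpha=\alpha_i$. If some atoms satisfy $|\ip{\tilde\theta}{g}_m|>\delta$, add an arbitrary one of them to $S$ and repeat Step 2.
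\STATE Step 3 (Stopping criterion): If there is no such atom and $i<J$, increase $i$ by one and return to Step 2. If there is none and $i=J$, stop.
\STATE Output: The set $S_\delta=S$ and the estimator $f_{\bf z}^\delta=P_{S_\delta}y$.
\end{algorithmic}
\end{algorithm}

Step 2 is executed $|S_\delta|+J+1$ times, and each execution scans the dictionary at most once. Only the $V_S$-component of $\theta$ is nontrivial. It is the mean of an explicit log-concave law in dimension at most $|S|$, and such laws can be sampled in polynomial time \cite{LV}. By Markov's inequality, an average of $O(|S|^2/(\varepsilon^2p))$ independent draws gives (\ref{tol}) with probability at least $1-p$. This computation does not involve the unselected atoms. Our theorems concern runs in which every $\tilde\theta$ is admissible.

\begin{theorem}\label{T1}
Let $\mathcal D_n$ and $f$ be arbitrary, and assume (\ref{noise}). Let $\lambda>0$ and $2\lambda\le\delta\le4\lambda$. However the active atoms are chosen, Algorithm 1 terminates, and
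\begin{align}
\E|S_\delta|&\le CL_\lambda k_\lambda,\label{main1}\\
\E\|f_{\bf z}^\delta-f\|_m^2&\le CL_\lambda\ell_n\Big(R_\lambda+\frac{\sigma^2}m\Big).\label{main2}
\end{align}
The expected number of dictionary scans is at most $C(L_\lambda k_\lambda+L_\lambda^2)$.
\end{theorem}

By Theorem \ref{T1}, every prediction bound for the Lasso with a fixed parameter under Gaussian noise becomes a bound for greedy learning, together with a bound on the number of steps. It suffices that the Lasso bound holds with probability $1/2$, because the Lasso's error is a Lipschitz function of the noise. Examples are the bounds under restricted eigenvalue conditions \cite{BRT} and those for correlated dictionaries and total variation \cite{DHL}.

The bound (\ref{main1}) is optimal up to the logarithm. For $n$ orthonormal atoms, a target in their span and $\lambda=\sigma/\sqrt m$, we have $k_\lambda\le1+2n$. If all the coefficients are large, any accurate estimator needs all $n$ atoms.

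\section{Adaptive choice of the threshold}

The threshold can be chosen by complexity regularization, as the number of iterations is in \cite{BCDD}. Fix $\lambda_0>0$ and run Algorithm 1 for $\delta=2^j\lambda_0$, $j\ge1$. Only finitely many runs are needed, since $S_\delta=\emptyset$ for $\delta\ge\|y\|_m$. Among the sets obtained, including the empty set, let $\hat S$ minimize
\begin{equation}\label{crit}
\|y-P_Sy\|_m^2+\frac{13\sigma^2\ell_n|S|}{m},
\end{equation}
and put $f_{\bf z}=P_{\hat S}y$.

\begin{theorem}\label{T2}
Let $\mathcal D_n$ and $f$ be arbitrary, and assume (\ref{noise}). Then
$$
\E\Big[\|f_{\bf z}-f\|_m^2+\frac{\sigma^2\ell_n|\hat S|}{m}\Big]\le CL_{\lambda_0}\ell_n\Big(\inf_{\lambda\ge\lambda_0}R_\lambda+\frac{\sigma^2}m\Big).
$$
\end{theorem}

Theorem \ref{T2} controls the risk and the size of the final model. The cost of each run is controlled by Theorem \ref{T1} at its own threshold, so a run with a poor threshold may be long.

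Now let the samples be drawn independently from a distribution $\rho$, with $|y_i|\le M$ and $\sup_x|g_j(x)|\le1$. Let $f_\rho$ be the regression function, $\mathcal E(F)=\int(F(x)-y)^2d\rho$ the generalization error, and $\pi_M$ the truncation to $[-M,M]$. The quantity $R_\lambda$, defined by (\ref{bench}) with $f=f_\rho$, is now a function of the inputs.

\begin{corollary}\label{C1}
With $\sigma=3M$ and $\lambda_0=M/m$,
$$
\E\big[\mathcal E(\pi_Mf_{\bf z})-\mathcal E(f_\rho)\big]\le C\log^2(3nm)\Big(\E\inf_{\lambda\ge\lambda_0}R_\lambda+\frac{M^2}m\Big).
$$
\end{corollary}

\section{Comparison with other learning schemes}

In this section $\xi=Z$, $\sigma=1$, $n=m$, and $\|g\|_m=1$ for all atoms. The first result shows that Theorem \ref{T1} fails for the classical metrics. Noiseless examples in which greedy pursuit is misled and basis pursuit is not are well known \cite{CDS}.

\begin{theorem}\label{T3}
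For all large $m$ there are a dictionary and a target $f=\frac34(g_++g_-)$, with $g_\pm\in\mathcal D_n$, having the following properties.

(i) For $\lambda=12\sqrt{\log m/m}$, we have $R_\lambda\le Cm^{-1}\log m$.

(ii) With probability at least $3/4$, every iterate $P_Sy$ of OGL with the SGD metric, and every iterate of forward regression, satisfies $\|P_Sy-f\|_m^2\ge\frac13m^{-1/2}$.
\end{theorem}

Part (ii) covers every stopping rule. It also covers $\delta$-TOGL, for every $\delta$, when the steepest active atom is chosen. The gap is the largest possible up to logarithms, since suitably stopped OGL attains the rate $m^{-1/2}$ for targets of bounded $\ell^1$ norm. On the same problem, $\delta$-COGL has risk $O(m^{-1}\log^3m)$ with $O(\log^2m)$ atoms on average.

The second result shows that Theorem \ref{T2} has no converse. Its example is of the type used against the Lasso in \cite{CP,DHL,ZWJ17}.

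\begin{theorem}\label{T4}
Let $\lambda_0\le m^{-1/2}$. For all large $m$ there are a dictionary and a target $f=\frac12(g_++g_-)$, with $g_\pm\in\mathcal D_n$, such that
$$
\inf_{\lambda>0}R_\lambda\ge\frac{c}{\sqrt m\log m},
$$
while $\|f_{\bf z}-f\|_m^2\le Cm^{-1}\log m$ with probability tending to one.
\end{theorem}

\section{Proofs}

We first rescale. Divide $y,f,\xi$ by $\sigma$, divide the atoms by $\sqrt m$, and multiply $\lambda,\lambda_0,\delta$ by $\sqrt m/\sigma$. From now on $\ip\cdot\cdot$ and $|\cdot|$ are Euclidean, $|g|\le1$, and $\sigma=1$. The Lasso minimizes $\frac12|y-\sum a_jg_j|^2+\lambda\sum|a_j|$. We write
$$
R=\E|\hat f_\lambda(f+Z)-f|^2,\qquad k=1+R=k_\lambda,\qquad L=L_\lambda .
$$
In these units $\ell_n+\log(m+|f|+1/\lambda)\le CL$. For $h\in\spn\mathcal D_n$, let $\|h\|_1$ be the least value of $\sum|a_j|$ over all representations $h=\sum a_jg_j$. Put
$$
K(\lambda)=\{z:|\ip zg|\le\lambda\ \ \forall g\in\mathcal D_n\},\qquad K_S=\{z:|\ip zg|\le\delta\ \ \forall g\in S\}.
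$$
Then $\ip hz\le\lambda\|h\|_1$ for $z\in K(\lambda)$. We use the following standard facts.

\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{Pre}.
\item[(F2)] The law $\mathcal N(u,I)$ conditioned on a convex set with nonempty interior has covariance at most $I$ \cite{BL}.
\item[(F3)] A real random variable $Y$ with a log-concave density satisfies $\Pp(Y\ge\E Y)\ge1/e$, and its density is at most $1/\sd Y$ \cite[Section 5]{LV}.
\item[(F4)] If a law $\nu$ has mean $\theta$, then $\mathrm{KL}(\nu\,\|\,\mathcal N(u,I))\ge|\theta-u|^2/2$. The difference of the two sides is $\mathrm{KL}(\nu\,\|\,\mathcal N(\theta,I))$.
\item[(F5)] If $F$ is $b$-Lipschitz, then $\operatorname{Var}F(Z)\le b^2$ and $\Pp(F(Z)\le\E F(Z)-bt)\le e^{-t^2/2}$ for $t\ge0$.
\end{itemize}

\subsection{Two lemmas}

\begin{lemma}\label{Lnoise}
Fix $f,h\in\R^m$ and let $U_S=V_S+\spn\{f,h\}$. Under (\ref{noise}), the variable
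$$
W=\max_{S\subset\mathcal D_n}\big(|P_{U_S}\xi|^2-6\ell_n|S|\big)
$$
satisfies $W\ge0$ and $\E W\le5$.
\end{lemma}

\begin{proof}
The empty set gives $W\ge0$. By (\ref{noise}), $\E\exp(|P_{U_S}\xi|^2/4)\le2^{(|S|+2)/2}$. Hence
$$
\E e^{W/4}\le2\sum_{j\ge0}\binom nj2^{j/2}(3n)^{-3j/2}\le2\exp(2^{1/2}3^{-3/2})<3 .
$$
Jensen's inequality gives $\E W\le4\log3<5$.
\end{proof}

For a closed convex set $K$ with nonempty interior, define
$$
\Lambda_K(u)=\log\E\big[e^{\ip uZ}\mathbf 1_K(Z)\big].
$$
The use of (F1) in the next proof adapts an argument for the information content of log-concave densities \cite{FMW}.

\begin{lemma}\label{Ltilt}
Suppose that $K=K+V^\perp$ for a subspace $V$ of dimension $t$. Let $\zeta$ have the law $\mathcal N(u,I)$ conditioned on $K$, and let $\theta=\E\zeta$. Then $\theta-u\in V$, and

(a) $\Lambda_K(u)\le\ip u\theta-|\theta|^2/2$;

(b) $\Lambda_K((1+\varepsilon)u)\le\Lambda_K(u)+\varepsilon\ip u\theta+\varepsilon^2(t+|\theta|^2/2)$ for every $\varepsilon\ge0$;

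(c) $\operatorname{Var}\ip{u-\theta}{\zeta}\le2t$.
\end{lemma}

\begin{proof}
The components of $\zeta$ in $V$ and $V^\perp$ are independent, and the second is an unconditioned Gaussian. Thus $\theta-u\in V$. The divergence of the law of $\zeta$ from $\mathcal N(0,I)$ equals $\ip u\theta-\Lambda_K(u)$, so (a) follows from (F4).

Both sides of (b) are sums of contributions from $V$ and $V^\perp$. On $V^\perp$ there is equality with $t=0$. We may therefore work in $V=\R^t$. For $\beta,s>0$, let
\begin{align*}
F(\beta,s)&=\log\int_{\beta K}e^{\ip uz-|z|^2/(2s)}dz\\
&=t\log\beta+\log\int_Ke^{\beta\ip uz-\beta^2|z|^2/(2s)}dz .
\end{align*}
The set $\{(\beta,z):\beta>0,\ z\in\beta K\}$ and the function $|z|^2/s$ are convex. By (F1) and the first formula, $F$ is concave. By the second formula, it is smooth, with
$$
\partial_\beta F(1,1)=t+\ip u\theta-\E|\zeta|^2,\qquad\partial_sF(1,1)=\tfrac12\E|\zeta|^2 .
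$$
Moreover, $F(\beta,\beta^2)=t\log\beta+\Lambda_K(\beta u)+\frac t2\log(2\pi)$. Bounding $F(1+\varepsilon,(1+\varepsilon)^2)$ by the tangent plane at $(1,1)$, we get
$$
\Lambda_K((1+\varepsilon)u)-\Lambda_K(u)\le\varepsilon\ip u\theta+t\big(\varepsilon-\log(1+\varepsilon)\big)+\frac{\varepsilon^2}2\E|\zeta|^2 .
$$
Now $\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$, and $\E|\zeta|^2\le t+|\theta|^2$ by (F2). This proves (b).

For (c), apply (b) to the set $K-\theta$ and the vector $u-\theta$. The corresponding random vector is $\zeta-\theta$, which has mean zero. So $\log\E e^{\varepsilon\ip{u-\theta}{\zeta-\theta}}\le\varepsilon^2t$. Divide by $\varepsilon^2$ and let $\varepsilon\to0$.
\end{proof}

\subsection{Counting the selected atoms}

For a comparison function $h\in\spn\mathcal D_n$, define
\begin{equation}\label{G}
\varphi(z)=\mathbf 1_{K(\delta)}(z)\,e^{\ip hz-\delta\|h\|_1},\qquad G(u)=-\log\E\varphi(u+Z).
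\end{equation}
Since $\varphi$ is log-concave and $0\le\varphi\le1$, the function $G$ is nonnegative and, by (F1), convex. It is also finite and smooth. The next proposition is deterministic.

\begin{proposition}\label{P1}
Let $v=y-h$, $D=\max\{G(0),G(v)\}$ and $X=1+\sqrt{2D}$. Every run of Algorithm 1 terminates. With $T=|S_\delta|$ and $U=V_{S_\delta}+\spn\{h\}$,
$$
\dist(h,V_{S_\delta})\le\sqrt{\ell_n}\,X,\qquad T\le4X^2+6\ell_n^{-1/2}X|P_Uv| .
$$
\end{proposition}

\begin{proof}
Put $H=\delta\|h\|_1$ and consider the potential
$$
\Phi(S,\alpha)=\Lambda_{K_S}(\alpha y)-\alpha H-\frac{\alpha^2}2|v|^2 .
$$

\emph{Step 1: the range of the potential.} A shift of the Gaussian gives
$$
e^{\Phi(S,\alpha)}=\E\Big[\mathbf 1_{K_S}(\alpha v+Z)\,e^{\alpha(\ip h{\alpha v+Z}-H)}\Big].
$$
We have $K(\delta)\subset K_S$, the exponent is nonpositive on $K(\delta)$, and $\alpha\le1$. So the right side is at least $e^{-G(\alpha v)}$. By convexity of $G$,
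\begin{equation}\label{low}
\Phi(S,\alpha)\ge-D\qquad\text{for all }S\text{ and }0<\alpha\le1 .
\end{equation}
By (\ref{schedule}), $(1+\varepsilon)^J\ge e^{J\varepsilon/2}=e^{\ell_y}\ge|y|$. Hence $\Phi(\emptyset,\alpha_0)\le\alpha_0^2|y|^2/2\le1/2$.

\emph{Step 2: adding an atom.} Suppose that $g$ is added, say with $\ip{\tilde\theta}g>\delta$. Let $Y=\ip\zeta g$ under the conditional law. By (\ref{tol}), $\E Y+\varepsilon\sd Y>\delta$. By (F1) and (F3),
$$
\Pp(Y>\delta)\ge1/e-1/40>1/3 .
$$
In particular $g$ was not already in $S$, so the algorithm terminates. Adding $g$ multiplies $e^\Phi$ by $\Pp(|Y|\le\delta)<2/3$. Thus $\Phi$ decreases by more than $2/5$.

\emph{Step 3: the end of a stage.} Suppose that no atom is active for $S$ and $\alpha=\alpha_i$. Put
$$
x=\theta-\alpha v,\qquad\Delta=\alpha(\ip h\theta-H).
$$
By Lemma \ref{Ltilt},
\begin{equation}\label{span}
\alpha h-x=\alpha y-\theta\in V_S .
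\end{equation}
In particular $x\in U$. By (\ref{span}), Lemma \ref{Ltilt}(c) and (F2), we have $\sd\ip\zeta{\alpha h}\le\sqrt{2|S|}+|x|$. Since $\tilde\theta\in K(\delta)$, we also have $\ip h{\tilde\theta}\le H$. So (\ref{tol}) gives
$$
\Delta\le\ip{\alpha h}{\theta-\tilde\theta}\le\varepsilon(2+|x|).
$$
Lemma \ref{Ltilt}(a) and $y=h+v$ give $\Phi(S,\alpha)\le\Delta-|x|^2/2$. With (\ref{low}), this yields $(|x|-\varepsilon)^2\le2D+4\varepsilon+\varepsilon^2$, and therefore
\begin{equation}\label{x}
|x|\le X .
\end{equation}
At the last stage $\alpha=\ell_n^{-1/2}$. There (\ref{span}) and (\ref{x}) give the first assertion.

\emph{Step 4: raising $\alpha$.} In the situation of Step 3, apply Lemma \ref{Ltilt}(b) with $u=\alpha h+\alpha v$ and $\theta=\alpha v+x$. The terms containing $|v|^2$ cancel, and we obtain
\begin{align*}
\Phi(S,(1+\varepsilon)\alpha)-\Phi(S,\alpha)
&\le\varepsilon\Delta+(\varepsilon+\varepsilon^2)\alpha\ip vx+\varepsilon^2\big(|S|+|x|^2/2\big)\\
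&\le\varepsilon^2\big(T+\tfrac72X^2\big)+2\varepsilon\alpha X|P_Uv| .
\end{align*}
The second line uses $x\in U$, (\ref{x}) and $X\ge1$.

\emph{Step 5: summation.} There are $T$ additions and $J$ increases of $\alpha$. We have $J\varepsilon^2=1/20$ and $\sum_{i<J}\varepsilon\alpha_i=\alpha_J-\alpha_0\le\ell_n^{-1/2}$. Hence
$$
-D\le\frac12-\frac25T+\frac1{20}\Big(T+\frac72X^2\Big)+2\ell_n^{-1/2}X|P_Uv| .
$$
Since $D+1/2\le X^2$, the second assertion follows.
\end{proof}

\subsection{From the risk of the Lasso to Gaussian measure}

For a nonempty polyhedron $Q$, let $\Pi_Q$ be the metric projection onto $Q$, and let $N_Q(x)=x-\Pi_Qx$. The map $N_Q$ is $1$-Lipschitz and is the gradient of $\frac12\dist^2(\cdot,Q)$. Up to a null set, $\R^m$ splits into finitely many open regions, on each of which $\Pi_Qx$ stays in the relative interior of one face. On such a region $N_Q$ is affine. Its derivative is the orthogonal projection onto the span of the normals of the constraints tight on that face, and $N_Q(x)$ lies in this span. Let $q_Q(x)$ be the dimension of the span. Gaussian integration by parts gives
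\begin{equation}\label{stein}
\E\ip Z{N_Q(u+\sqrt sZ)}=\sqrt s\,\E q_Q(u+\sqrt sZ).
\end{equation}
The optimality conditions of the Lasso say that
\begin{equation}\label{kkt}
\hat f_\lambda(y)=N_{K(\lambda)}(y),\qquad\ip{y-\hat f_\lambda(y)}{\hat f_\lambda(y)}=\lambda\|\hat f_\lambda(y)\|_1 .
\end{equation}
For $Q=K(\lambda)$, identity (\ref{stein}) is the formula for the degrees of freedom of the Lasso; see \cite{TT} for this and for (\ref{kkt}).

\begin{proposition}\label{P2}
Let $2\lambda\le\delta\le4\lambda$ and $h=\E\hat f_\lambda(f+Z)$. Then $|f-h|^2\le R$, and the function $G$ in (\ref{G}) satisfies
$$
G(0)\le\E G(Z)\le CLk .
$$
\end{proposition}

\begin{proof}
The bounds $|f-h|^2\le R$ and $G(0)\le\E G(Z)$ are Jensen's inequality. Write
$$
\hat f=\hat f_\lambda(f+Z),\qquad\hat\theta=f+Z-\hat f\in K(\lambda),\qquad B=\lambda\|h\|_1 .
$$
By (\ref{kkt}) and convexity, $B\le\E\ip{\hat\theta}{\hat f}$. Also $\ip{\hat\theta}{\hat f}\ge0$, so $|\hat\theta|$ and $|\hat f|$ are at most $|f+Z|$. This gives the crude bounds
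\begin{equation}\label{crude}
B\le|f|^2+m,\qquad R=\E|\hat\theta-Z|^2\le2|f|^2+4m .
\end{equation}

\emph{Step 1: the Lasso residual is nearly dual to $h$.} Let $d=\E\ip Z{\hat f}$. By (\ref{stein}), $d=\E q_{K(\lambda)}(f+Z)$, and $\hat f$ lies in the span of $q_{K(\lambda)}(f+Z)$ atoms. Lemma \ref{Lnoise}, applied to $Z$, and the Cauchy--Schwarz inequality give
$$
d=\E\ip Z{\hat f-f}\le\sqrt{(6\ell_nd+5)R}.
$$
Hence $d\le6\ell_nR+\sqrt{5R}\le8\ell_nk$. The variable $B-\ip h{\hat\theta}$ is nonnegative, and
$$
\E\big[B-\ip h{\hat\theta}\big]\le\E\ip{\hat\theta}{\hat f-h}=d-\E|\hat f-h|^2\le8\ell_nk .
$$
By Markov's inequality, with probability at least $3/4$ the vector $\hat\theta$ lies in the polyhedron
$$
Q=\{z\in K(\lambda):\ip hz\ge B-32\ell_nk\}.
$$
Likewise $|\hat\theta-Z|\le2\sqrt R$ with probability at least $3/4$. So $\dist(Z,Q)$ has a median at most $2\sqrt R$. Its variance is at most one by (F5), so its mean is within one of that median. Therefore
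\begin{equation}\label{near}
\E\dist^2(Z,Q)\le(2\sqrt R+1)^2+1\le8k .
\end{equation}

\emph{Step 2: a noise level at which the faces have small codimension.} Let $\psi(s)=\E\dist^2(\sqrt sZ,Q)$. By (\ref{stein}), $\psi'(s)=\E q_Q(\sqrt sZ)\ge0$ for $s>0$. By (\ref{near}), $0\le\psi\le8k$ on $[0,1]$. Hence there is $s\in[1/2,1]$ with $\E q_Q(\sqrt sZ)\le16k$. Let $\gamma_s=\mathcal N(0,sI)$. By Markov's inequality, the set
$$
A=\{x:q_Q(x)\le64k,\ |N_Q(x)|^2\le32k\}
$$
has $\gamma_s(A)\ge1/2$. The point $z_0=\Pi_Q0$ satisfies $|z_0|^2=\psi(0)\le8k$.

\emph{Step 3: moving $A$ into $K(\lambda)$.} Put
$$
\eta=\frac1{2m+B},\qquad\omega=\min\Big\{1,\frac{\eta\lambda}{\sqrt{32k}}\Big\},\qquad\Theta(x)=\Pi_Qx+\omega N_Q(x).
$$
By (\ref{crude}), $\log(1/\omega)\le CL$. The map $\Theta$ is injective, because $\Pi_Q\Theta(x)=\Pi_Qx$. It is piecewise affine, with Jacobian determinant $\omega^{q_Q(x)}$.

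Write $N=N_Q(x)$. From $\ip{\Pi_Qx-z_0}N\ge0$ we get $\ip xN\ge|N|^2-|z_0||N|$. As $\Theta(x)=x-(1-\omega)N$, it follows that
$$
|\Theta(x)|^2-|x|^2\le(1-\omega)\big(2|z_0||N|-|N|^2\big)\le|z_0|^2\le8k .
$$
Let $A'=(1-\eta)\Theta(A)$. A change of variables, with $2s\ge1$ and $(1-\eta)^m\ge1/2$, gives
\begin{equation}\label{mass}
\gamma_s(A')\ge(1-\eta)^m\omega^{64k}e^{-8k}\gamma_s(A)\ge e^{-CLk}.
\end{equation}
Each $z\in A'$ has the form $(1-\eta)z'+z''$ with $z'\in Q$ and $|z''|\le\eta\lambda$. Since the atoms have norm at most one, $z\in K(\lambda)$. Moreover,
$$
\ip hz\ge\ip h{z'}-2\eta B\ge B-32\ell_nk-2 .
$$
Let $\kappa=\delta/\lambda\in[2,4]$. For $z\in A'$ we then have $\varphi(\kappa z)=e^{\kappa(\ip hz-B)}\ge e^{-CLk}$. Together with (\ref{mass}), this shows that
\begin{equation}\label{annealed}
\E\varphi(\kappa\sqrt sZ)\ge e^{-k'},\qquad k'=CLk .
\end{equation}

\emph{Step 4: concentration.} Fix $u$, and let $\nu$ be the law with density $e^{G(u)}\varphi$ with respect to $\mathcal N(u,I)$. Its mean is $u-\nabla G(u)$. Its divergence from $\mathcal N(u,I)$ is at most $G(u)$, because $\varphi\le1$. By (F4), $|\nabla G|^2\le2G$. Hence
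\begin{equation}\label{lip}
\sqrt{2G}\ \text{ is $1$-Lipschitz}.
\end{equation}
Let $b=\sqrt{\kappa^2s-1}\in[1,4]$. Then (\ref{annealed}) says that $\E e^{-G(bZ)}\ge e^{-k'}$. Since $G\ge0$,
$$
\Pp\big(G(bZ)\le k'+1\big)\ge e^{-k'}-e^{-k'-1}\ge e^{-k'-1}.
$$
Apply (F5) to the $b$-Lipschitz function $F(z)=\sqrt{2G(bz)}$. This gives $\E F(Z)\le(1+b)\sqrt{2(k'+1)}$, and then $\E G(bZ)\le25(k'+1)+8$. Finally, $\E G(Z)\le\E G(bZ)$ because $G$ is convex and $b\ge1$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{T1}]
Take the deterministic vector $h$ of Proposition \ref{P2}, and let $W$ be as in Lemma \ref{Lnoise}. Since $v=\xi+(f-h)$, (\ref{lip}) gives $G(v)\le2G(\xi)+R$. By (\ref{noise}), $\E G(\xi)\le\E G(Z)$. So the quantity $X$ of Proposition \ref{P1} satisfies $\E X^2\le CLk$.

By the definition of $W$, $|P_Uv|\le\sqrt R+\sqrt{6\ell_nT}+\sqrt W$. Proposition \ref{P1} yields
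$$
T\le4X^2+6X\big(\sqrt R+\sqrt{6T}+\sqrt W\big),
$$
and hence $T\le C(X^2+R+W)$. The right side does not depend on the choices made during the run. Taking expectations gives (\ref{main1}). Next,
\begin{align*}
|P_{S_\delta}y-f|^2&=\dist^2(f,V_{S_\delta})+|P_{S_\delta}\xi|^2\\
&\le2R+2\ell_nX^2+6\ell_nT+W .
\end{align*}
The expectation is at most $CL\ell_nk$, which is (\ref{main2}) in the original units. Finally, $\log^2(e+t)$ is concave for $t\ge0$ and $\E|y|\le|f|+\sqrt m$. Hence $\E J\le CL^2$, which bounds the number of scans.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $E_S=|P_Sy-f|^2$, and take $W$ from Lemma \ref{Lnoise} with $h=0$. We have
$$
|y-P_Sy|^2-|\xi|^2=E_S+2\ip\xi{f-P_Sy}.
$$
Since $f-P_Sy\in U_S$, the last term is at most $E_S/2+12\ell_n|S|+2W$ in absolute value. The minimality of $\hat S$ in (\ref{crit}) now gives, for every candidate $S$,
\begin{equation}\label{select}
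E_{\hat S}+2\ell_n|\hat S|\le3E_S+50\ell_n|S|+8W .
\end{equation}
For each $\lambda\ge\lambda_0$, some threshold of the grid lies in $[2\lambda,4\lambda]$. Apply Theorem \ref{T1} to it and use $L_\lambda\le L_{\lambda_0}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
We use the original units, and write $\|\cdot\|_\rho$ for the $L^2$ norm of the input distribution. By \cite[Theorem 11.2]{GKKW}, a class $\mathcal F$ of functions bounded by $2M$ satisfies
$$
\Pp\big(\exists F\in\mathcal F:\|F\|_\rho>2\|F\|_m+t\big)\le3\,\mathcal C(ct)\,e^{-cmt^2/M^2},
$$
where $\mathcal C$ is a uniform bound on its empirical $L^2$ covering numbers. Consider the class of all $\pi_MF-f_\rho$ with $F$ a combination of at most $j$ atoms. By \cite[Theorems 9.4 and 9.5]{GKKW}, it has $\mathcal C(t)\le n^j(CM/t)^{C(j+1)}$ for $t\le M$. Take $t^2=CM^2((j+1)\log(3nm)+u)/m$, sum over $j\ge0$, and integrate over $u\ge0$. As truncation does not increase the empirical error, we obtain
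$$
\E\|\pi_Mf_{\bf z}-f_\rho\|_\rho^2\le8\,\E\|f_{\bf z}-f_\rho\|_m^2+\frac{CM^2\log(3nm)}m\,\E(|\hat S|+1).
$$
The left side is the expected excess generalization error. Conditionally on the inputs, (\ref{noise}) holds with $\sigma=3M$, and $L_{\lambda_0}\le C\log(3nm)$. Theorem \ref{T2} bounds both terms on the right.
\end{proof}

\subsection{Proofs of the separations}

We return to the rescaled units. If $z\in K(\lambda)$ and $\ip zf=\lambda\|f\|_1$, then $\hat f_\lambda(f+z)=f$. Since the Lasso fit is $1$-Lipschitz, every such $z$ satisfies
\begin{equation}\label{cert}
|\hat f_\lambda(f+Z)-f|\le|Z-z| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $a,u,w,w',v_1,\dots,v_{m-4}$ be an orthonormal basis. Put $\beta=m^{-1/4}$, $\tau=\sqrt{1-\beta^2}$ and $p=\tau a+\beta u$. The atoms are
$$
g_\pm=\tfrac23p\pm\tfrac{\sqrt5}3w,\qquad g'=\tfrac45a+\tfrac35w',\qquad g''=w',\qquad d_i=\beta u+\tau v_i .
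$$
The target is $f=\sqrt m\,p=\frac34\sqrt m(g_++g_-)$.

(i) The vector $\mu=\frac32p-\frac34w'$ has $|\mu|^2<3$ and $\ip\mu{g_\pm}=1$. For large $m$, $|\ip\mu g|\le3/4$ for every other atom. In the present units $\lambda=12\sqrt{\log m}$. Let $Z^\perp$ be the component of $Z$ orthogonal to $g_+$ and $g_-$. Outside an event of probability at most $2m^{-7/2}$, we have $|\ip{Z^\perp}g|\le\lambda/4$ for all atoms, and (\ref{cert}) applies with $z=\lambda\mu+Z^\perp$. On the exceptional event it applies with $z=\lambda\mu$. Thus $R\le6\lambda^2+C$.

(ii) Write $\xi_i=\ip\xi{v_i}$. For large $m$, the following hold together with probability at least $3/4$:
\begin{itemize}
\item the coordinates of $\xi$ along $a,u,w,w'$ lie in $[-2,2]$;
\item $\max_i|\xi_i|\le\log m$;
\item at least $m^{2/3}$ of the $\xi_i$ exceed $3$, and at least $m^{2/3}$ are below $-3$.
\end{itemize}
We work on this event and treat both metrics at once.

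At the first step, the correlations of $y/\sqrt m$ with $g',g_\pm,g'',d_i$ tend to $\frac45,\frac23,0,0$. So $g'$ is selected. At the second step, the absolute correlations of $r/\sqrt m$ with $g'',g_\pm,d_i$ tend to $\frac{12}{25},\frac6{25},0$. The distance from $g''$ to $\spn\{g'\}$ is $\frac45$, and the other distances are larger. So $g''$ is selected, and the span is now $\spn\{a,w'\}$.

Let $t_0=\lfloor\sqrt m\rfloor$. Suppose that the atoms selected so far are $g'$, $g''$ and fewer than $t_0$ of the $d_i$. Put $\varrho=\ip ru$. Then
$$
\ip r{g_\pm}=\tfrac23\beta\varrho\pm\tfrac{\sqrt5}3\ip\xi w,\qquad\dist(g_\pm,V_S)\ge\tfrac{\sqrt5}3 .
$$
So $g_\pm$ have score at most $\beta|\varrho|+2$ under either metric. The unselected $d_i$ have $\ip r{d_i}=\beta\varrho+\tau\xi_i$. They all lie at the same distance from $V_S$, which is at most one. The largest of their absolute correlations is at least $\beta|\varrho|+3\tau>\beta|\varrho|+2$. Hence the next atom is some $d_i$ with $|\xi_i|\ge3$. By induction this happens $t_0$ times. Let $I$ be the set of these indices, and note that $\beta^2t_0\le1$.

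During the first $t_0+2$ steps, $z=u-(\beta/\tau)\sum_{i\in I}v_i$ is orthogonal to $V_S$. It has $|z|^2\le3$ and $\ip zf=\beta\sqrt m$. So $\dist^2(f,V_S)\ge\sqrt m/3$.

At all later steps, $z'=\sum_{i\in I}\operatorname{sign}(\xi_i)d_i$ lies in $V_S$. It has $|z'|^2\le2t_0$ and $\ip{z'}\xi\ge(3\tau-2\beta)t_0\ge2t_0$. So $|P_S\xi|^2\ge2t_0\ge\sqrt m$.

In both cases $|P_Sy-f|^2=\dist^2(f,V_S)+|P_S\xi|^2\ge\sqrt m/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $u,w,v_1,\dots,v_{m-2}$ be an orthonormal basis. Put $\beta^2=100m^{-1/2}\log m$ and $\tau=\sqrt{1-\beta^2}$. The atoms are $g_\pm=\beta u\pm\tau w$ and the $v_i$. The target is $f=\sqrt m\beta u$. Then
$$
K(\lambda)=\{(z_u,z_w):\beta|z_u|+\tau|z_w|\le\lambda\}\times[-\lambda,\lambda]^{m-2}.
$$
If $\lambda\le2$, the coordinates along the $v_i$ contribute at least $(m-2)\E(|Z_1|-2)_+^2\ge cm$ to $R$. Let $\lambda>2$, and consider the event $|Z_u|,|Z_w|\le1$. The residual $\hat\theta=\Pi_{K(\lambda)}y$ has $|\hat\theta_w|\le|y_w|\le1$. Either $\hat\theta_u=y_u\ge\sqrt m\beta-1\ge1/\beta$, or the first constraint is tight and $\beta|\hat\theta_u|\ge\lambda-1\ge1$. In both cases $|\hat f-f|\ge|\hat\theta_u-Z_u|\ge1/\beta-1$. Thus $R\ge c\sqrt m/\log m$ for every $\lambda$.

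The grid contains a threshold $\delta\in[4,8]$. With probability tending to one, all coordinates of $\xi$ in our basis are at most $3\sqrt{\log m}$ in absolute value, and $W\le\log m$. We work on this event. As long as $S\subset\{g_+,g_-\}$, we have $|\ip{\tilde\theta}{v_i}|=\alpha|\ip\xi{v_i}|\le3$. So no $v_i$ is ever selected.

Suppose that $g_-\notin S_\delta$. Then $z=g_--\ip{g_-}{g_+}g_+$ is orthogonal to $V_{S_\delta}$. At termination $\tilde\theta\in K(\delta)$, so
$$
\ell_n^{-1/2}\ip yz=\ip{\tilde\theta}z\le2\delta\le16 .
$$
But $\ip{g_-}{g_+}<0$ gives $\ip yz\ge100\log m-5\sqrt{\log m}$, a contradiction for large $m$. The same argument applies to $g_+$. Hence $S_\delta=\{g_+,g_-\}$ and $E_{S_\delta}\le18\log m$. Inequality (\ref{select}) gives $E_{\hat S}\le C\log m$.
\end{proof}

\section{Concluding Remarks}

The greedy metric can change the learning rate of OGL by a power of the sample size. With the conditioned residual, OGL competes with the Lasso on every dictionary and every target, in a number of steps governed by the Lasso's own risk. The two features advocated in \cite{XLZX} are preserved: any active atom may be chosen, and no iteration number has to be supplied.

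\begin{remark}
Theorem \ref{T1} contains a result on greedy approximation. Let $y=f\in\spn\mathcal D_n$, so that (\ref{noise}) holds for every $\sigma$. In the notation of Section 6, fix $t>0$ and put
$$
d=\E\dist^2\big(Z,\{z\in K(t):\ip zf=t\|f\|_1\}\big).
$$
This is the usual upper estimate for the statistical dimension of the descent cone of $\|\cdot\|_1$ at $f$ \cite{ALMT}, and it does not depend on $\sigma$. By (\ref{cert}), $k_\lambda\le1+d$ for $\lambda=t\sigma/\sqrt m$, as in \cite{OH}. As $\sigma\to0$, Algorithm 1 therefore reaches an error $O(\sigma\sqrt{\log(1/\sigma)})$ with $O((1+d)\log(1/\sigma))$ atoms. The error thus decays geometrically in the number of atoms, at a rate determined by $d$.
\end{remark}

\begin{remark}
Several questions remain. We do not know the optimal logarithmic factors in (\ref{main1}) and (\ref{main2}). Our benchmark, also in Corollary \ref{C1}, is the in-sample risk of the Lasso under Gaussian noise of a known level; we make no claim about interpolating Lasso fits that generalize well. Finally, computing the conditioned residual by sampling costs more than a least squares update. It would be useful to know whether a deterministic surrogate has the same guarantee.
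\end{remark}

\end{document}
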